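\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\done}{\hfill$\blacksquare$}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}

\title{The Price of a Gradient: Sharp Optimal Costs for\\ Decision-Based Estimation Under Cost Asymmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many decision-based attacks spend most of their budget on estimating the normal of the decision boundary. When one label costs $c$ and the other costs $1$, Salmani, Abdollahpoorrostam and Moosavi-Dezfooli found the best parameters of one estimator, AGREST, for a surrogate of the expected cosine similarity. In the same locally linear model, we optimize the true expected cosine over \emph{all} adaptive randomized estimators. For every fixed $c\ge1$, the least cost of reaching cosine $\rho\gg d^{-1/2}$ in dimension $d$ is $(1+o(1))d\rho^2/\gamma$, provided that $\rho\le\rho^\star$. Both $\gamma$ and $\rho^\star$ come from an explicit one-variable maximization. The threshold is exact: above $\rho^\star$, every estimator pays more by a constant factor. For all $\rho$ we give upper and lower bounds whose ratio tends to one as $c\to\infty$ and as $\rho\to1$. We also determine the expected cosine of AGREST for every number of queries. For $\rho\le\rho^\star$, it overpays by the factor $1/(1-\rho^2)$.
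\end{abstract}

\section{Introduction}

A decision-based attack sees only the label that a classifier assigns to each query. Attacks such as HSJA~\cite{hsja} and QEBA~\cite{qeba} use these labels to estimate the normal of the decision boundary. Debenedetti et al.~\cite{deb} pointed out that the two labels need not be equally expensive, since a query flagged by a content filter may get an account banned.

Salmani et al.~\cite{sal} model this with an arbitrary cost ratio $c$. Their estimator, AGREST, samples independent directions around a point shifted to the cheap side of the boundary and reweights the answers. Its analysis has two steps. Their Theorem~2 approximates the expected cosine $\mu$ by a surrogate $J$, with relative error $O(d^{-z})$ for $z<1/8$; the proof takes the number of queries to be $d^{3z}$. Their Theorem~3 then finds the shift, weight and number of queries that maximize $J$ within a budget. This compares AGREST only with other tunings of AGREST. An attacker may also correlate its queries, adapt them to earlier answers, and decode nonlinearly.

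\begin{center}
\fbox{\parbox{0.92\textwidth}{\textbf{Q}: What is the least cost at which \textbf{\emph{any}} estimator reaches a given cosine similarity, including the \textbf{\emph{leading constant}}, and which estimator attains it?}}
\end{center}

Our main result, Theorem~\ref{th:main}, strengthens Theorem~3 of~\cite{sal} to this setting. Its lower bounds treat the unknown normal as a Gaussian vector. After any sequence of answers, the posterior is a Gaussian restricted to a convex set. A query moves the mean of such a posterior no further than it could move the mean of a fresh Gaussian coordinate, which limits the progress per unit of cost. Moreover, a query that nearly meets this limit uses up one of the $d$ dimensions, so the best rate cannot be sustained past a critical cosine.

Our contributions are the following.
\begin{itemize}
\item We show that AGREST with $n$ queries has $\mu=J(1+J^2)^{-1/2}(1+O(1/n+1/d))$, with no relation required between $n$ and $d$ (Theorem~\ref{th:agrest}).
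\item We give an orthogonal, self-calibrating estimator whose error decreases exponentially with the cost per dimension (Theorem~\ref{th:alg}).
\item For every cost ratio, we find the optimal cost up to a critical cosine, and prove that the cost law changes exactly there. Beyond it, our bounds match for large $c$ and for high accuracy (Theorem~\ref{th:main}).
\item We show that the optimal constant is unchanged if the attacker is told the angle that AGREST needs for its tuning (Theorem~\ref{th:angle}).
\end{itemize}

\section{Problem statement}

\paragraph{General formulation.}
Let $x^\star\in\R^d$ be the source input, $x_t$ a boundary point, and $g$ the unknown unit normal at $x_t$. Put $v=(x_t-x^\star)/\|x_t-x^\star\|$ and assume that $\cos\alpha=\ip gv>0$. As in~\cite{sal}, the boundary is locally linear, so the label of $x_t+u$ is determined by the sign of $\ip gu$. We say that the \emph{query} $u$ is \textbf{low-cost} if $\ip gu\ge0$ and \textbf{high-cost} otherwise. The costs are $1$ and $c\ge1$. Positive rescaling of $u$ does not change the answer, so all queries can be placed as close to $x_t$ as desired.

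An \emph{estimator} makes queries, decides when to stop, and outputs a unit vector $\hat g$. Each decision may depend on earlier answers and on a random seed. We study
\[
B_d(\rho)=\inf\bigl\{B:\ \text{some estimator has }\E[\text{cost}]\le B\text{ and }\E\ip{\hat g}{g}\ge\rho\text{ for all }g\text{ with }\ip gv>0\bigr\}.
\]
Throughout, $d\ge3$ and $m=d-1$. Unless stated otherwise, limits are taken as $d\to\infty$ with $c$ fixed.

\paragraph{The value of one answer.}
Let $Z$ be standard normal. For $0<p<1$, define $\tau_p$ by $\PP(Z>\tau_p)=p$, and put
\[
I(p)=\E[Z\one\{Z>\tau_p\}]=\frac{e^{-\tau_p^2/2}}{\sqrt{2\pi}},\qquad
G(p)=\frac{I(p)^2}{p(1-p)},\qquad \kappa(p)=1+(c-1)p .
\]
Learning whether $Z>\tau_p$ reduces its variance by $G(p)<1$ on average. A query that is high-cost with probability $p$ has expected cost $\kappa(p)$. The function $G$ is symmetric about $1/2$, and is continuous on $[0,1]$ with $G(0)=G(1)=0$. Define
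\[
\gamma=\max_{p}\frac{G(p)}{\kappa(p)},\qquad \rho^\star=\sqrt{G(p^\star)},
\]
where $p^\star\le1/2$ is a maximizer. If there are several, we take one with the largest $G$. Finally, let $\lambda>0$ solve $e^{-\lambda}+e^{-c\lambda}=1$. This is Shannon's capacity for two letters of costs $1$ and $c$~\cite{shannon}.

\section{Proposed method}

\subsection{The accuracy of AGREST}

AGREST draws independent uniform unit vectors $u_1,\dots,u_n$ and queries $\omega v+\delta u_i$. Given $\alpha$, it chooses $\omega$ so that a query is low-cost with probability $q$. It outputs the direction of $\sum_i a_iu_i$, where $a_i=1-\beta$ after a low-cost answer and $a_i=-\beta$ otherwise. Let $\mu$ be its expected cosine with $g$. The surrogate of~\cite{sal} is
\[
J=\sqrt n\;\E[a_1\ip g{u_1}]\big/\sqrt{\E a_1^2}.
\]

\begin{theorem}\label{th:agrest}
\textbf{(Expected Cosine at Every Sample Size)}
For $q,\beta\in[\frac12,1)$ there is $C=C(q,\beta)$ such that, for all $n\ge1$ and $d\ge3$,
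\[
\left|\frac{\mu}{J/\sqrt{1+J^2}}-1\right|\le C\Bigl(\frac1n+\frac1d\Bigr).
\]
If $B=n\kappa(1-q)$ is the expected cost, then $J^2\le\gamma B/m$. For $q=\beta=1-p^\star$, we have $J^2=(1+o(1))\gamma B/d$.
\end{theorem}

Here $J^2=\Theta(n/d)$. At $n=d^{3z}$ with $z<1/8$, the theorem therefore improves the error $O(d^{-z})$ of~\cite{sal} to $O(d^{-3z})$. It also shows that, as $n,d\to\infty$, we have $\mu/J\to1$ if and only if $n=o(d)$. With the best fixed $q$ and $\beta$, AGREST reaches a fixed cosine $\rho$ at cost
\begin{equation}\label{eq:agrest}
(1+o(1))\,\frac d\gamma\cdot\frac{\rho^2}{1-\rho^2}.
\end{equation}

\subsection{Orthogonal AGREST (O-AGREST)}

\paragraph{How can the factor $1/(1-\rho^2)$ be removed?}
We keep the shift and the weights of AGREST, but use orthonormal directions, as was done for equal costs in~\cite{qeba,ma}. We also shift along a vector $w$ whose angle to $g$ is measured with a few extra queries. This takes the place of the heuristic angle schedule of~\cite{sal}. Further rounds restart from the improved estimate.

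\begin{center}
\fbox{\parbox{0.94\textwidth}{
\textbf{Algorithm 1: O-AGREST}\quad\textbf{Input:} batch sizes $n_1,\dots,n_k\le m$.

\smallskip
Query a uniform unit vector $w$. If it is high-cost, replace $w$ by $-w$.

For $j=1,\dots,k$, let $n=n_j$, let $T_0=\sqrt d$ if $j=1$ and $T_0=1$ otherwise, and do the following.
\begin{enumerate}
\item \emph{Calibrate.} Query $T_0w+z$ for $\lceil\sqrt n\rceil$ independent standard Gaussian vectors $z\in w^\perp$. Let $\hat p$ be the fraction of high-cost answers. Set $\hat T=T_0/\tau_{\hat p}$ if $0<\hat p<\frac12$, and $\hat T=T_0$ otherwise.
\item \emph{Estimate.} Put $\sigma=\hat T/\sqrt m$. Draw a uniform orthonormal family $u_1,\dots,u_n\in w^\perp$ and query $\tau_{p^\star}\sigma w+u_i$. Set $a_i=I(p^\star)/(1-p^\star)$ after a low-cost answer and $a_i=-I(p^\star)/p^\star$ otherwise. Put $\hat h=\sigma\sum_ia_iu_i$.
\item \emph{Update.} Replace $w$ by $(w+\hat h)/\|w+\hat h\|$.
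\end{enumerate}
\textbf{Return} $\hat g=w$.}}
\end{center}

\begin{theorem}\label{th:alg}
\textbf{(Cost Analysis of O-AGREST)}
The following hold uniformly in $g$.
\begin{enumerate}
\item With one round of size $n\to\infty$ and $\theta=(\rho^\star)^2n/m$, the expected cost is $(1+o(1))d\theta/\gamma$ and the expected cosine is $(1+o(1))\sqrt\theta$.
\item With a fixed number of rounds and $(\rho^\star)^2n_j/m\to\theta_j>0$, the expected cost is $(1+o(1))d\sum_j\theta_j/\gamma$ and the expected cosine tends to $\bigl(1-\prod_j(1-\theta_j)\bigr)^{1/2}$.
\end{enumerate}
\end{theorem}

\subsection{Optimality among all estimators}

\paragraph{Can any estimator do better?}
Up to $\rho^\star$, none can improve the leading term.

\begin{theorem}\label{th:main}
\textbf{(Optimal Cost of Gradient Estimation)}
Fix $c\ge1$.
\begin{enumerate}
\item For every $d$ and $0<\rho<1$, we have $B_d(\rho)\ge((d-1)\rho^2-1)/\gamma$. If $0<\rho_d\le\rho^\star$ and $d\rho_d^2\to\infty$, then
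\[
B_d(\rho_d)=(1+o(1))\,\frac{d\rho_d^2}{\gamma},
\]
and O-AGREST attains this cost.
\item For every fixed $\rho\in(\rho^\star,1)$, we have $\liminf_d B_d(\rho)/d>\rho^2/\gamma$.
\item For every fixed $\rho\in(0,1)$, with $\ell=\ln\frac1{1-\rho^2}$,
\[
\frac{\ell}{2\lambda}\le\liminf_d\frac{B_d(\rho)}d\le\limsup_d\frac{B_d(\rho)}d\le\min\Bigl\{\frac\ell\gamma,\ \frac{\ell}{2\lambda}+5c\Bigr\}.
\]
Moreover, $\gamma\sim2\lambda\sim2(\ln c)/c$ as $c\to\infty$.
\end{enumerate}
\end{theorem}

By part~3, the optimal cost per dimension is asymptotic to $\frac{c}{2\ln c}\ln\frac1{1-\rho^2}$ as $c\to\infty$, uniformly in $\rho$. For each fixed $c$, it is asymptotic to $\ell/(2\lambda)$ as $\rho\to1$. Comparing with~\eqref{eq:agrest}, AGREST is asymptotically optimal among all estimators as $\rho\to0$, is strictly suboptimal at every fixed $\rho>0$, and loses an unbounded factor as $\rho\to1$.

Part~1 also limits complete attacks on an affine classifier. Let $r$ be the distance from $x^\star$ to the boundary. Every adversarial point $x'$ satisfies $r/\|x'-x^\star\|\le\cos(x'-x^\star,g)$. So an attack of expected cost at most $B$ has, in the worst case over $g$,
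\[
\E\frac{r}{\|x'-x^\star\|}\le\sqrt{\frac{\gamma B+1}{d-1}}.
\]

\paragraph{Does it help to know $\alpha$?}
The tuning in Theorem~3 of~\cite{sal} uses the exact value of $\alpha$, which our estimators are not given. Also, late in an attack, $v$ is already close to $g$, and what remains to be learned is the component of $g$ orthogonal to $v$. The next theorem covers both situations.

\begin{theorem}\label{th:angle}
\textbf{(Known Angle)}
Let $\alpha\in(0,\pi/2)$ be known, and let $g=v\cos\alpha+e\sin\alpha$ with $e$ uniform on the unit sphere of $v^\perp$. If an estimator has expected cost at most $B$, where $B\ge1$, and outputs a unit vector $\hat e$, then
\[
\E\ip{\hat e}{e}\le\frac{\sqrt{\gamma B}+CB^{1/4}\sqrt{\ln d}}{\sqrt{d-1}},
\]
where $C$ depends only on $c$. If $B\to\infty$ and $\gamma B\le(\rho^\star)^2m$, then one non-adaptive batch attains $(1+o(1))\sqrt{\gamma B/d}$ at expected cost $(1+o(1))B$.
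\end{theorem}

Thus, for $\ln^2d\ll B\le(\rho^\star)^2m/\gamma$, the same constant $\gamma$ is optimal at every angle.

\section{Numerical values}

The table gives rounded values of the constants for several cost ratios considered in~\cite{sal}. No proof depends on them. For example, at $c=2$ and $\rho=0.75$, AGREST pays about $2.3$ times the optimal cost.

\begin{center}
\begin{tabular}{lccccc}
\toprule
$c$ & $1$ & $2$ & $5$ & $10^2$ & $10^3$\\
\midrule
High-cost probability $p^\star$ & 0.50 & 0.35 & 0.20 & 0.024 & 0.0039\\
Progress per unit cost $\gamma$ & 0.64 & 0.45 & 0.27 & 0.040 & 0.0071\\
Critical cosine $\rho^\star$ & 0.80 & 0.78 & 0.70 & 0.37 & 0.19\\
High-accuracy rate $2\lambda$ & 1.4 & 0.96 & 0.56 & 0.068 & 0.011\\
\bottomrule
\end{tabular}
\end{center}

\section{Conclusion and outlook}

For every cost ratio, we determined the optimal cost of gradient estimation up to a critical cosine, and showed that the same law fails beyond it. For fixed $c$ and fixed $\rho\in(\rho^\star,1)$ our bounds do not meet, and the exact constant there remains open. Like those of~\cite{sal}, our results assume a locally linear boundary and an exact boundary point. The matching upper bounds are asymptotic in $d$, and we have not tested O-AGREST on trained networks. Anisotropic priors on the gradient and costs with more than two levels are natural next steps.

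\appendix
\section{Related work}

\paragraph{Decision-based attacks.}
For equal costs, Li et al.~\cite{qeba} and Ma et al.~\cite[Theorem~3.2]{ma} compute the expected cosine of the sign estimator with $n\le d$ orthonormal directions, which is asymptotic to $\sqrt{2n/(\pi d)}$. The one-round upper bound at $c=1$ is therefore theirs. Gesny et al.~\cite{gesny} compare the distortion rates of particular attacks, and Liu et al.~\cite{liu} analyze sign-flipping attacks. These works study given algorithms, whereas Theorems~\ref{th:main} and~\ref{th:angle} concern all algorithms.

\paragraph{Asymmetric query costs.}
Auditing~\cite{audit} and stealthy attacks~\cite{deb} treat one label as free. Our cost model and the shifted, reweighted estimator come from~\cite{sal}. Up to normalization, $G/\kappa$ is the large-$d$ limit of the function maximized in their Theorem~3. The entropy bound involving $\lambda$, and one-dimensional search at the corresponding rate, are classical~\cite{shannon,efr}.

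\paragraph{One-bit measurements and restricted Gaussians.}
The function $G$ also governs scalar mean estimation from one-bit messages~\cite{kd}. Recentering between batches to obtain exponential decay appears in~\cite{bar}. Approaching the Gaussian rate--distortion function through rare large projections, as O-AGREST does for large $c$, is an idea from source coding~\cite{nw}.

Liu, Peng, Stepin and Tang~\cite[Section~5.3]{lpst} control an adaptive transcript by bounding the movement of a restricted Gaussian's mean by the entropy of each answer. Our first lower bound follows the same plan, with the sharp quantity $G(p)$ in place of the entropy. That nearly extremal measures nearly split off a Gaussian factor is due to De Philippis and Figalli~\cite{df} and Courtade and Fathi~\cite{cf}. Step~3 of Lemma~\ref{lem:dim} uses the approximate integration by parts of~\cite{cf}.

\section{Proofs}

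We use the following fact twice. The norm $R$ of a standard Gaussian vector in $\R^d$ is independent of its direction, and $(\E R)^2\ge d-1$, since $\Var R\le1$ by the Gaussian Poincar\'e inequality.

\paragraph{Proof of Theorem~\ref{th:agrest}.}
Constants in this proof depend only on $q$ and $\beta$. Write $u_i=\xi_ig+u_i^\perp$, $b=\E[a_1\xi_1]$ and $\nu=\E a_1^2$. The low-cost event $A$ for the first query is the upper tail of $\xi_1$ of probability $q$, and $a_1=\one_A-\beta$. Hence $b=\E[\xi_1\one_A]>0$.

The variable $\sqrt d\,\xi_1$ has second moment one and converges in law to $Z$. So $\sqrt d\,b\to I(q)$, and $b=\Theta(d^{-1/2})$. With $R$ independent of $u_1$, the product $R\xi_1$ is standard normal, which gives $b\,\E R\le I(q)$. Also $\nu=q(1-q)+(q-\beta)^2$. The claims about $J^2=nb^2/\nu$ follow.

Put $N=\sum_ia_i\xi_i$ and
\[
W=\Bigl\|\sum_ia_iu_i^\perp\Bigr\|^2=\sum_ia_i^2(1-\xi_i^2)+W',\qquad W'=2\sum_{i<j}a_ia_j\ip{u_i^\perp}{u_j^\perp}.
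\]
The cosine is $N/\sqrt{N^2+W}$. Given the $\xi_i$, the $u_i^\perp$ are independent and rotation invariant in $g^\perp$. So $W'$ has conditional mean zero and $\E W'^2\le2n^2/m$. Consequently $\Var W\le n+2n^2/m$ and $\E W=n\nu'$, where $\nu-1/d\le\nu'\le\nu$ and $\nu'\ge(1-\beta)^2/2$. Also $\Var N\le n/d$. The centered variables $x=N/(nb)-1$ and $y=W/(n\nu')-1$ thus satisfy
\begin{equation}\label{eq:xy}
\E(x^2+y^2)=O(1/n+1/d).
\end{equation}
The cosine equals $\sqrt\theta\,F(x,y)$, where
\[
\theta=\frac{nb^2}{nb^2+\nu'}=\bigl(1+O(1/d)\bigr)\frac{J^2}{1+J^2},\qquad
F(x,y)=\frac{1+x}{\sqrt{\theta(1+x)^2+(1-\theta)(1+y)}}.
\]
It suffices to show that $\mathcal R=F-1-(1-\theta)(x-y/2)$ has $\E|\mathcal R|=O(1/n+1/d)$.

Let $\mathcal B=\{W<(1-\beta)^2n/4\}$. On $\mathcal B$, either $\sum_i\xi_i^2>n/2$ or $|W'|>(1-\beta)^2n/4$. By the Markov and Chebyshev inequalities, $\PP(\mathcal B)=O(1/d)$.

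Off $\mathcal B$, the quantity $1+y$ is bounded below by a positive constant. Considering $\theta\ge1/2$ and $\theta<1/2$ separately gives $|F|\le C(1+|x|)$. Therefore $|\mathcal R|\le C(x^2+y^2)$ off $\mathcal B$: use Taylor's theorem if $|x|,|y|\le1/2$, and the bound on $|F|$ otherwise.

On $\mathcal B$, we use $|F|\le\theta^{-1/2}=O(1+\sqrt{d/n})$, so that $|\mathcal R|\le\theta^{-1/2}+3+x^2+y^2$. Together with~\eqref{eq:xy}, this gives $\E|\mathcal R|=O(1/n+1/d+1/\sqrt{nd})=O(1/n+1/d)$. \done

\paragraph{Proof of Theorem~\ref{th:alg}.}
The algorithm is rotation invariant, so the law of its cost and cosine does not depend on $g$. Consider a round that starts with $\ip gw>0$. Put $h=g/\ip gw-w\in w^\perp$ and $T=\|h\|$. For $u\perp w$, the query $sw+u$ is low-cost exactly when $s+\ip hu\ge0$. Assume for now that $T/T_0$ and $T_0/T$ are bounded in probability.

A calibration query is high-cost with probability $\PP(Z>T_0/T)$. By the law of large numbers, $\hat T/T\to1$ in probability. Calibration costs $O(\sqrt n)$.

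Given the past, we may write $\ip h{u_i}=TZ_i/R'$, where $Z_1,\dots,Z_m$ are independent standard normals and $R'$ is their Euclidean norm. Query $i$ is low-cost exactly when
\[
Z_i\ge-\tau_{p^\star}\,\frac{\hat T}{T}\,\frac{R'}{\sqrt m}.
\]
The right side tends to $-\tau_{p^\star}$ in probability. Fix $\eta\in(0,1)$. With probability tending to one, replacing the right side by its limit affects only indices with $|Z_i+\tau_{p^\star}|\le\eta$, and these form an $O(\eta)$ fraction. The law of large numbers now shows that the fraction of high-cost answers tends to $p^\star$, and that
\[
\frac1n\sum_ia_iZ_i\to G(p^\star),\qquad\frac1n\sum_ia_i^2\to G(p^\star)
\]
in probability. With $\theta=G(p^\star)n/m$, the expected cost of the round is $(1+o(1))n\kappa(p^\star)=(1+o(1))d\theta/\gamma$, and
\begin{equation}\label{eq:hh}
\ip h{\hat h}=(1+o_P(1))\theta T^2,\qquad\|\hat h\|^2=(1+o_P(1))\theta T^2 .
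\end{equation}
Since $\ip gw^2=1/(1+T^2)$, the updated vector $w'$ satisfies
\begin{equation}\label{eq:rec}
\ip g{w'}=\frac{1+\ip h{\hat h}}{\sqrt{(1+T^2)(1+\|\hat h\|^2)}}
=(1+o_P(1))\sqrt{\ip gw^2+\theta(1-\ip gw^2)} .
\end{equation}

In the first round, $T/\sqrt d$ converges in law to $1/|Z|$, so the assumption on $T/T_0$ holds. Also $\ip gw^2=O_P(1/d)=o_P(\theta)$, so $\ip g{w'}/\sqrt\theta\to1$ in probability. The vector $w'$ lies in the span of $w,u_1,\dots,u_n$, which is a uniform subspace of dimension $n+1$. Hence $\E\ip g{w'}^2\le(n+1)/d=O(\theta)$. Uniform integrability gives part~1.

For part~2, apply~\eqref{eq:rec} inductively. At the start of each later round, $\ip gw$ converges in probability to a constant in $(0,1)$, so the assumption holds with $T_0=1$. Cosines and costs per query are bounded, so their expectations converge too. \done

\paragraph{Proof of Theorem~\ref{th:main}.}
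We first establish two lemmas. For a convex set $K$ of positive volume, let $\mathcal N_K$ be the standard Gaussian conditioned on $K$, with mean $M(K)$ and covariance $\Sigma(K)$.

Caffarelli's contraction theorem~\cite{caf} states that a probability measure with density $e^{-\|x\|^2/2-V(x)}$, where $V$ is convex and may take the value $+\infty$, is the image of the standard Gaussian under a $1$-Lipschitz map. In dimension one, this map is the monotone rearrangement. The theorem applies to $\mathcal N_K$. It also applies to its one-dimensional marginals, because marginals of log-concave functions are log-concave. Combining it with the Gaussian Poincar\'e and concentration inequalities gives the following, for $X\sim\mathcal N_K$ and $\bar X=X-M(K)$.
\begin{itemize}
\item[(F1)] $\Var F(X)\le\E\|\nabla F(X)\|^2$ for smooth $F$. In particular, $0\preceq\Sigma(K)\preceq\mathrm{Id}$.
\item[(F2)] $\E\exp\ip s{\bar X}\le\exp(\|s\|^2/2)$ for every vector $s$.
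\item[(F3)] For each unit vector $e$, we have $\ip e{\bar X}=\psi(Z)$, where $Z$ is a standard normal function of $X$ and $\psi$ is nondecreasing and $1$-Lipschitz.
\end{itemize}

A halfspace query splits $K$ into convex sets $K_1$ (high-cost) and $K_0$, of probabilities $p_1=p$ and $p_0=1-p$. Put $\Delta_y=M(K_y)-M(K)$, so that $\sum_yp_y\Delta_y=0$. The \emph{gain} of the query is
\[
\Gamma=\sum_yp_y\|\Delta_y\|^2=\sum_yp_y\|M(K_y)\|^2-\|M(K)\|^2 .
\]
Parts of probability zero are omitted from all sums.

\begin{lemma}\label{lem:one}
\textbf{(Gain of One Query)} $\Gamma\le G(p)\le\gamma\kappa(p)$.
\end{lemma}

\paragraph{Proof of Lemma~\ref{lem:one}:}
We may assume that $\Gamma>0$. Put $b=\E[\bar X\one_{K_1}]$. Then $\Delta_1=b/p$, $\Delta_0=-b/(1-p)$ and $\Gamma=\|b\|^2/(p(1-p))$. Apply (F3) with $e=b/\|b\|$ to get
\begin{equation}\label{eq:chain}
\|b\|=\E[\psi(Z)\one_{K_1}]\le\E[\psi(Z)\one\{Z>\tau_p\}]\le\E[Z\one\{Z>\tau_p\}]=I(p).
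\end{equation}
The first inequality holds because $\psi$ is nondecreasing and both events have probability $p$. The second holds because $Z-\psi(Z)$ is a nondecreasing function of $Z$ with mean zero. \done

\medskip
Call $s=\gamma\kappa(p)-\Gamma\ge0$ the \emph{slack} of the query. We next define a potential that counts the dimensions already used. The maximizers of $G/\kappa$ form a compact set $\mathcal P\subset(0,1)$. The functions
\[
\delta_1(p)=1-\Var(Z\mid Z>\tau_p)=\frac{I(p)}p\Bigl(\frac{I(p)}p-\tau_p\Bigr),\qquad
\delta_0(p)=1-\Var(Z\mid Z\le\tau_p)=\delta_1(1-p)
\]
are positive and continuous, so they are at least some $\delta_*>0$ on $\mathcal P$. Fix a smooth $f:\R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[\delta_*,\infty)$. Define
\[
\Psi(K)=\tr f(\mathrm{Id}-\Sigma(K))\in[0,d],\qquad \Delta\Psi=\sum_yp_y\Psi(K_y)-\Psi(K).
\]

\begin{lemma}\label{lem:dim}
\textbf{(An Efficient Query Uses One Dimension)}
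For every $\varepsilon>0$ there is $A=A(\varepsilon,c)$ such that, for every dimension, every $K$ and every halfspace query,
\[
\Gamma\le(\rho^\star)^2\Delta\Psi+\varepsilon+As .
\]
\end{lemma}

\paragraph{Proof of Lemma~\ref{lem:dim}:}
We prove two statements.
\begin{itemize}
\item[(a)] $|\Delta\Psi|\le C$, where $C$ depends only on $c$.
\item[(b)] Every sequence of instances with $s\to0$, in arbitrary dimensions, has a subsequence on which $\Delta\Psi\to1$ and $\lim\Gamma\le(\rho^\star)^2$.
\end{itemize}
By (b), there is $s_0>0$ such that $\Gamma\le(\rho^\star)^2\Delta\Psi+\varepsilon$ whenever $s<s_0$. By (a) and $\Gamma\le1$, the choice $A=(1+C)/s_0$ covers $s\ge s_0$.

\emph{Step 1: proof of (a).}
If symmetric matrices $U,U'$ have orthonormal eigenpairs $(a_i,x_i)$ and $(a'_j,x'_j)$, then
\[
\|f'(U)-f'(U')\|_F^2=\sum_{i,j}(f'(a_i)-f'(a'_j))^2\ip{x_i}{x'_j}^2\le\|f''\|_\infty^2\|U-U'\|_F^2 .
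\]
The gradient of $\tr f$ is $f'$, so for symmetric $E$,
\begin{equation}\label{eq:taylor}
\tr f(U+E)=\tr f(U)+\ip{f'(U)}{E}+O(\|E\|_F^2),
\end{equation}
uniformly in the dimension. Put $D=\mathrm{Id}-\Sigma(K)$, $D_y=\mathrm{Id}-\Sigma(K_y)$ and $S_y=\E[\bar X\bar X^\top\mid K_y]-\Sigma(K)$. Then
\begin{equation}\label{eq:D}
D_y-D=\Delta_y\Delta_y^\top-S_y,\qquad\sum_yp_yS_y=0 .
\end{equation}
For symmetric $H$ with $\|H\|_F=1$, Jensen's inequality and (F1) give
\[
p_y\ip{S_y}{H}^2\le\Var(\bar X^\top H\bar X)\le4\E\|H\bar X\|^2\le4.
\]
Hence $p_y\|S_y\|_F^2\le4$. Similarly, $p_y\|\Delta_y\|^4\le\sup_{\|e\|=1}\E\ip e{\bar X}^4=O(1)$ by (F2). Apply~\eqref{eq:taylor} at $U=D$ and average over $y$. The linear term has absolute value at most $\|f'\|_\infty\Gamma$, and the remainder is $O(1)$. This proves (a).

\emph{Step 2: a nearly Gaussian direction.}
Suppose that $s\to0$. Both inequalities of Lemma~\ref{lem:one} then become tight. On a subsequence, $p\to\bar p\in\mathcal P$ and $\Gamma\to G(\bar p)\le(\rho^\star)^2$, and both gaps in~\eqref{eq:chain} tend to zero. Let $e,\psi,Z$ be as in~\eqref{eq:chain}. Put $Y=\ip e{\bar X}=\psi(Z)$ and $\tau=\tau_{\bar p}$.

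The functions $z-\psi(z)$ are nondecreasing and $1$-Lipschitz, and have Gaussian mean zero. They are therefore bounded by $1+|z|$ in absolute value. On a further subsequence they converge pointwise and in Gaussian $L^2$. The limit is nondecreasing, has mean zero, and is uncorrelated with $\one\{Z>\tau\}$, so it vanishes. Thus $\|Y-Z\|_2\to0$. It follows that
\[
\E\bigl[\,|Z-\tau_p|\cdot|\one\{Z>\tau_p\}-\one_{K_1}|\,\bigr]=I(p)-\E[Z\one_{K_1}]\to0 ,
\]
so $\one_{K_1}-\one\{Z>\tau\}\to0$ in probability. Also $\|De\|^2\le e^\top De=1-\E Y^2\to0$.

\emph{Step 3: near independence.}
For each instance, let $r=r(X)$ be any polynomial with $\partial_er=0$, $\E r=0$ and $\E\|\nabla r\|^2\le4$. By (F1), $\|r\|_2\le2$. We claim that
\begin{equation}\label{eq:ind}
\E[k(Z)r]\to0\quad\text{for every fixed function $k$ with }\E k(Z)^2<\infty .
\end{equation}
By (F1), the form $\mathcal E(F_1,F_2)=\E\ip{\nabla F_1}{\nabla F_2}-\Cov(F_1,F_2)$ is positive semidefinite. We have $\mathcal E(Y,Y)=1-\E Y^2\to0$. For fixed $\chi\in C_c^\infty(\R)$, the quantity $\mathcal E(\chi(Y)r,\chi(Y)r)$ is bounded. By Cauchy--Schwarz,
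\[
\E[(\chi'(Y)-Y\chi(Y))\,r]=\mathcal E(Y,\chi(Y)r)\to0 .
\]
The function $k(z)=\chi'(z)-z\chi(z)$ is Lipschitz, so we may replace $Y$ by $Z$. Hence~\eqref{eq:ind} holds for these $k$, and it also holds for constants. Together they span a dense subspace of Gaussian $L^2$. Indeed, a function orthogonal to every $\chi'-z\chi=e^{z^2/2}(\chi e^{-z^2/2})'$ has distributional derivative zero. Since $\|r\|_2\le2$, the claim follows by approximation.

\emph{Step 4: the covariance changes by nearly rank one.}
Let $\Pi=\mathrm{Id}-ee^\top$. For each instance take any symmetric $H$ with $\|H\|_F=1$. Then
\[
\bar X^\top H\bar X=(e^\top He)Y^2+2Yr_1+r_2+\text{constant},
\]
where $r_1=\ip{\Pi He}{\bar X}$ and $r_2$ is $\bar X^\top\Pi H\Pi\bar X$ minus its mean. Both satisfy the assumptions of Step~3. By Step~2, the variables $\one_{K_1}-p$ and $(\one_{K_1}-p)Y$ are within $o(1)$ in $L^2$ of fixed functions of $Z$. By~\eqref{eq:ind}, the covariances of $\one_{K_1}$ with $r_2$ and with $Yr_1$ tend to zero. Its covariance with $Y^2$ tends to $\Cov(\one\{Z>\tau\},Z^2)$.

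Now $\ip{S_1}H=\Cov(\one_{K_1},\bar X^\top H\bar X)/p$, and $H$ was arbitrary. Therefore
\[
S_1=(\E[Z^2\mid Z>\tau]-1)\,ee^\top+o(1)
\]
in Frobenius norm. Also $\Delta_1=(\E[Z\mid Z>\tau]+o(1))e$. The same statements hold for $y=0$ with the event $Z\le\tau$. Writing $\delta_y=\delta_y(\bar p)$, we obtain from~\eqref{eq:D}
\[
D_y=D+\delta_yee^\top+E_y,\qquad\|E_y\|_F\to0 .
\]
Since each $\Delta_y$ is exactly parallel to $e$, \eqref{eq:D} also shows that $\sum_yp_yE_y$ is a scalar multiple of $ee^\top$. The scalar tends to zero.

\emph{Step 5: proof of (b).}
By~\eqref{eq:taylor} and $\|f'(D+\delta_yee^\top)-f'(D)\|_F=O(1)$,
\[
\tr f(D_y)=\tr f(D+\delta_yee^\top)+\ip{f'(D)}{E_y}+o(1).
\]
By Step~4, the middle term averages to $o(1)$. The matrix $D-\Pi D\Pi=ee^\top D+\Pi Dee^\top$ has trace norm at most $2\|De\|=o(1)$, and $\tr f$ is $\|f'\|_\infty$-Lipschitz in trace norm. Hence
\[
\tr f(D+\delta_yee^\top)-\tr f(D)=\tr f(\Pi D\Pi+\delta_yee^\top)-\tr f(\Pi D\Pi)+o(1)=f(\delta_y)-f(0)+o(1).
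\]
As $f(\delta_y)=1$ and $f(0)=0$, we conclude that $\Delta\Psi\to1$. \done

\medskip
We now prove the theorem.

\emph{Lower bound in part 1.}
Take an estimator with expected cost at most $B$ and expected cosine at least $\rho$ for every admissible $g$. Draw $X$ from the standard Gaussian conditioned on $\ip Xv>0$, and set $g=X/\|X\|$. Given the seed and the first $k$ answers, $X$ has law $\mathcal N_K$ for a convex set $K$. Let $M_k$ be its mean, kept constant once the estimator stops, and let $M$ be the final mean. We have $\|M_0\|^2=2/\pi<1$. The norm of $X$ is independent of $(g,\hat g)$, so
\begin{equation}\label{eq:mean}
\sqrt m\,\rho\le\E\|X\|\cdot\E\ip{\hat g}g=\E\ip{\hat g}{M}\le(\E\|M\|^2)^{1/2}.
\end{equation}
The quantity $V_k=\E\|M_k\|^2-\|M_0\|^2$ is the expected total gain of the first $k$ queries. Each query has conditional expected cost $\kappa(p)$, so Lemma~\ref{lem:one} gives $V_k\le\gamma B$. By martingale convergence in $L^2$ and~\eqref{eq:mean}, $\lim_kV_k\ge m\rho^2-1$. This is the lower bound.

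\emph{Part 2.}
Sum Lemma~\ref{lem:dim} over the first $k$ queries and take expectations. The terms $\Delta\Psi$ telescope to at most $d$. The expected number of queries is at most $B$, and the expected total slack is at most $\gamma B-V_k$. Letting $k\to\infty$, we get
\[
(1+A)(m\rho^2-1)\le(\rho^\star)^2d+(A\gamma+\varepsilon)B .
\]
Choose $0<\varepsilon<\gamma(\rho^2-(\rho^\star)^2)/\rho^2$. Since $A$ does not depend on $d$,
\[
\liminf_d\frac{B_d(\rho)}d\ge\frac{A\rho^2+\rho^2-(\rho^\star)^2}{A\gamma+\varepsilon}>\frac{\rho^2}\gamma .
\]

\emph{Lower bound in part 3.}
For each seed, the identity $e^{-\lambda}+e^{-c\lambda}=1$ gives $\sum_{\text{leaves}}e^{-\lambda\cdot\text{cost}}\le1$ for the decision tree. By Gibbs' inequality,
\begin{equation}\label{eq:kraft}
\mathsf H(\text{answers}\mid\text{seed})\le\lambda B .
\end{equation}
The differential entropy of $X$ is $\frac d2\ln(2\pi e)-\ln2$, and conditioning on the seed and answers lowers it by at most $\lambda B$. By the maximum entropy property of the Gaussian, the conditional entropy is at most $\frac d2\ln(2\pi e\,\E\|X-M\|^2/d)$. By~\eqref{eq:mean}, $\E\|X-M\|^2\le d-m\rho^2$. Hence $\lambda B\ge-\frac d2\ln(1-m\rho^2/d)-\ln2$, as required.

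\emph{Upper bound in part 1.}
Passing to subsequences, we may assume that $\rho_d\to\bar\rho\in[0,\rho^\star]$. If $\bar\rho=0$, use one round with $\theta\sim(1+\varepsilon)\rho_d^2$. Otherwise use two rounds with $\theta_1=\bar\rho^2$ and $\theta_2=\varepsilon$. In both cases Theorem~\ref{th:alg} gives expected cosine at least $\rho_d$ for large $d$. Let $\varepsilon\to0$ in the cost.

\emph{Upper bounds in part 3.}
Use $k$ rounds with $\theta_j=\ell/k\le(\rho^\star)^2$. Since $1-(1-\ell/k)^k>\rho^2$, Theorem~\ref{th:alg} gives the bound $\ell/\gamma$.

For the other bound, fix $0<\varepsilon<\sqrt{1-\rho^2}$. Run the initialization and first calibration of Algorithm~1 with $n=m$. In the notation of the proof of Theorem~\ref{th:alg}, we have $T/2\le\hat T\le2T$ with probability $1-o(1)$. Take an orthonormal basis $u_1,\dots,u_m$ of $w^\perp$ and put $z_i=\ip h{u_i}/\sigma$, where $\sigma=\hat T/\sqrt m$. On this event, $\sum_iz_i^2\le4m$, so $\sum_i|z_i|\le2m$.

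The query $u_i-s\sigma w$ is low-cost exactly when $z_i\ge s$. Scanning integers $s$ outward from $0$ finds $\lfloor z_i\rfloor$ in at most $|z_i|+2$ queries. On the event above, this takes at most $4m$ queries in all. If more would be needed, stop and output $w$.

Next, refine each unit interval by repeatedly querying at the fraction $e^{-c\lambda}$ of its current length, measured from the left. An answer of cost $a\in\{1,c\}$ multiplies the length by $e^{-\lambda a}$. So the length falls to at most $\varepsilon$ at cost at most $\ln(1/\varepsilon)/\lambda+c$. The midpoints define $\hat h$ with $\|\hat h-h\|\le\varepsilon\hat T/2\le\varepsilon\|w+h\|$. Hence $\cos(w+\hat h,g)\ge\sqrt{1-\varepsilon^2}>\rho$ with probability $1-o(1)$. The cost never exceeds $m(\ln(1/\varepsilon)/\lambda+5c)+O(\sqrt d)$. Let $\varepsilon\uparrow\sqrt{1-\rho^2}$.

\emph{Large $c$.}
The bounds just proved imply that $\gamma\le2\lambda$. As $c\to\infty$, we have $\lambda\to0$ and $c\lambda=\ln(1/\lambda)+o(1)$, so $\lambda\sim(\ln c)/c$. Take $p=(\ln c)/c$. Then $G(p)\ge p\tau_p^2\sim2p\ln c$ and $\kappa(p)\le1+\ln c$, so $\gamma\ge(2-o(1))(\ln c)/c$. \done

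\paragraph{Proof of Theorem~\ref{th:angle}.}
For the last claim, run Step~2 of Algorithm~1 with $w=v$, $\hat T=\tan\alpha$ and $n=\lfloor B/\kappa(p^\star)\rfloor\le m$. Output $\hat e=\hat h/\|\hat h\|$. By~\eqref{eq:hh}, $\ip{\hat e}e/\sqrt\theta\to1$ in probability. The means converge because $\E\ip{\hat e}e^2\le n/m$. The cost was computed in the proof of Theorem~\ref{th:alg}.

For the inequality, identify $v^\perp$ with $\R^m$ and put $W=\sqrt m\,e$. Each query tests whether $W$ lies in an affine halfspace. We may assume that $B\le m/\gamma$, since otherwise the claim is trivial. By truncation and a limit, we may also assume that the number of queries is bounded. For each seed, the leaves of the decision tree then partition $\R^m$ into finitely many convex sets. All laws below are conditional on the seed, and unconditional expectations include the average over it. Constants depend only on $c$.

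\emph{Step 1: smoothing the sphere without changing the answers.}
Let $K$ be the leaf containing $W$, and let $\pi_K$ be its probability. Put $z_K=\E[W\mid K]\in K$ and $r_K=\|z_K\|/\sqrt m<1$. Draw $\xi$ uniformly from $[0,1/m]$ and set
\[
X=W+\xi(z_K-W).
\]
By convexity $X\in K$, so $X$ gives the same answers as $W$. Also $\|X-W\|\le2$ and $\|X\|\le\sqrt m$.

On each leaf, the map $(W,\xi)\mapsto X$ is injective, because $z_K$ lies strictly inside the sphere. Its Jacobian is
\[
(1-\xi)^{m-1}\ip{W-z_K}{W}/\sqrt m\ \ge\ \sqrt m\,(1-r_K)/3 .
\]
Let $A_m$ be the area of the sphere of radius $\sqrt m$. The density of $X$ on $K$ is then at most $3\sqrt m/(A_m(1-r_K))$. The standard Gaussian density at $X$ is at least $(2\pi)^{-m/2}\exp(-m/2)$, which is at least $1/(CA_m)$ by Stirling's formula. Therefore
\[
\E\,\KL\bigl(\mathrm{law}(X)\,\|\,\mathcal N_{\R^m}\bigr)\le C+\tfrac12\ln m+\E\ln\frac1{1-r_K^2}.
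\]

By Markov's inequality, at least half of the mass of $W$ in $K$ lies within distance $\sqrt{2m(1-r_K^2)}$ of $z_K$. Surface area is monotone under inclusion of convex bodies, so the part of a sphere inside a ball has area at most that of the ball's boundary. Thus $\pi_K/2\le(2(1-r_K^2))^{(m-1)/2}$. The bound~\eqref{eq:kraft} holds for any prior, so $\E\ln(1/\pi_K)\le\lambda B=O(m)$. It follows that $\E\ln(1/(1-r_K^2))=O(1)$. The expected relative entropy is therefore at most $\Lambda:=C\ln d$, where we take $C\ge1$.

\emph{Step 2: changing measure in blocks.}
Divide the queries into consecutive blocks of $L=\lfloor\sqrt B\rfloor$, the last possibly shorter. The number $N$ of blocks satisfies $\E N\le B/L+1\le3\sqrt B$. Suppose that block $j$ starts at the convex set $K'$. Let $P_j$ be the true conditional law of its answers, let $Q_j$ be their law under $\mathcal N_{K'}$, and put $\Lambda_j=\KL(P_j\|Q_j)$. At the final leaf, put $\Lambda'=\KL(\mathrm{law}(X\mid K)\|\mathcal N_K)$. The chain rule and Cauchy--Schwarz give
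\begin{equation}\label{eq:kl}
\E\sum_{j\le N}\Lambda_j+\E\Lambda'\le\Lambda,\qquad
\E\sum_{j\le N}\sqrt{\Lambda_j}\le\sqrt{3\Lambda}\,B^{1/4}.
\end{equation}

Let $U_j$ be the change of $M(\cdot)$ over block $j$. It is a function of the block's answers $y$. By (F2) and Jensen's inequality, $\E_{Q_j}\exp\ip s{U_j}\le\exp(\|s\|^2/2)$. We use this in two ways: with $s=U_j(y)$, and in the entropy inequality $\E_PF\le\KL(P\|Q)+\ln\E_Q\exp F$. The results are
\begin{equation}\label{eq:U}
\|U_j(y)\|^2\le2\ln\frac1{Q_j(y)},\qquad\|\E_{P_j}U_j\|\le\sqrt{2\Lambda_j}.
\end{equation}
In the same way, $\|\E[X\mid K]-M(K)\|\le\sqrt{2\Lambda'}$.

Put $F=\|U_j\|^2-\gamma\cdot(\text{cost of block }j)$. Summing Lemma~\ref{lem:one} over the block gives $\E_{Q_j}F\le0$. Split $F$ into $F_1=\min(F,2L)$ and $F_2=(F-2L)_+$. Since $-\gamma cL\le F_1\le2L$, Pinsker's inequality gives $\E_{P_j}F_1\le CL\sqrt{\Lambda_j}$. The block has at most $2^L$ outcomes, so~\eqref{eq:U} gives $\E_{Q_j}\exp(F_2/2)\le1+2^L\exp(-L)\le2$. By the entropy inequality, $\E_{P_j}F_2\le2\Lambda_j+2$. Summing over blocks and using~\eqref{eq:kl},
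\[
\E\sum_{j\le N}\|U_j\|^2\le\gamma B+CB^{3/4}\sqrt\Lambda+2\Lambda+6\sqrt B\le\bigl(\sqrt{\gamma B}+C'B^{1/4}\sqrt\Lambda\bigr)^2 .
\]

Since $M(\R^m)=0$, we have $M(K)=\sum_j(U_j-\E_{P_j}U_j)+\sum_j\E_{P_j}U_j$. The first sum is a martingale, and its second moment is at most $\E\sum_j\|U_j\|^2$. By~\eqref{eq:kl} and~\eqref{eq:U}, the second has expected norm at most $\sqrt{6\Lambda}\,B^{1/4}$. Finally, $\hat e$ is determined by the seed and the leaf, so
\[
\sqrt m\,\E\ip{\hat e}e\le\E\|\E[X\mid K]\|+2\le\E\|M(K)\|+\sqrt{2\Lambda}+2\le\sqrt{\gamma B}+C''B^{1/4}\sqrt{\ln d}.
\]
\done

\end{document}
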